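\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\title{Exact Variable Selection in Polynomial Time for Robust Regression on Smooth Gaussian Images with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighboring voxels of a smooth image are almost collinear. For a squared exponential covariance with correlation length $\ell$, the eigenvalues that govern the usual guarantees for variable selection are exponentially small in $\ell^2$. We show that a sample size polynomial in $\ell$ is nevertheless enough for an efficient method, and we find the exponent. The $d$-dimensional images are Gaussian. Their covariance is unknown and may be nonstationary; we assume only bounded variances and a known lower bound on the power at frequencies below $1/\ell$. The errors are independent of the images and have a known scale $\sigma$, but need no moments and no symmetry. There are at most $s$ nonzero coefficients, each of size at least $\eta$, and their support has local degree $q$, a geometric measure that covers both scattered voxels and separated solid regions. For fixed $q$, a polynomial-time thresholding method recovers all signs with a sample size of order $(\sigma/\eta)^2\ell^{4q+2}+s(\ell^{2q}+\ell^d)$, up to logarithmic factors. When the images are stationary and sufficiently smooth, the first term is necessary for every estimator, even one that knows the covariance. The result follows from a theorem for general Gaussian designs whose covariance dominates the Hadamard square of a known correlation matrix. Its only eigenvalue condition on the support concerns that matrix, restricted to the true predictors and one more.
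\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Coefficient thresholding; Hadamard product; Heavy-tailed errors; Minimax sample size; Scalar-on-image regression.}

\section{Introduction}

Guarantees for variable selection in high-dimensional regression come in two kinds. Best subset selection needs little more than that competing sparse models can be told apart \citep{guo2020}, but it is an exhaustive search. Efficient methods ask more of the design. The Lasso needs the irrepresentable condition \citep{zhao2006}. Folded concave and multi-stage methods replace it by lower bounds on restricted or sparse eigenvalues \citep{fan2014,loh2017,zhang2013}, as do their robust versions \citep{pan2021}. Recent results with optimal sample size concern nearly isometric designs \citep{chen2026}. For worst-case sparse least squares, the dependence on the restricted condition number appears to be unavoidable \citep{axiotis2021,lin2026}.

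Scalar-on-image regression \citep{kang2018} lies far outside these conditions. Images are smooth, so a voxel is nearly a linear combination of its neighbors. Distant regions can also be strongly correlated, in a pattern that is unknown and cannot be estimated accurately from fewer subjects than voxels. The responses often contain outliers.

\citet{liu2021} addressed these difficulties by thresholding the coefficients inside a pseudo-Huber loss. Their aim was to select variables under strong dependence, without the irrepresentable condition and without a good initial value. Their error bounds assume that the smallest eigenvalue of the covariance is bounded below, which excludes increasingly smooth Gaussian process images such as those in their simulations. Their selection result needs only the robust spark condition of \citet{fan2013}, but it concerns the global minimizer of a combinatorial problem. The question behind their paper is therefore still unanswered. Can one select exactly, in polynomial time and with heavy-tailed errors, from about as few smooth images as information theory allows?

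Two lines of work come close. \citet{kelner2021,kelner2023} give efficient methods for ill-conditioned Gaussian designs that have a known dependency graph of small treewidth, or a known covariance with few outlying eigenvalues. They bound prediction error, and smooth images have neither structure. In super-resolution, one recovers $k$ spikes on a grid from a known low-pass filtered version of them. \citet{donoho1992} and \citet{demanet2015} showed that the minimax noise amplification is the $(2k-1)$th power of the super-resolution factor; see \citet{morgenshtern2016} and \citet{katz2024} for algorithms. In regression no filtered version of the coefficients is observed. There are only $n\ll p$ random projections, drawn from an unknown covariance.

This paper answers the question for Gaussian images. Write $\ell$ for the correlation length, $\sigma$ for the noise scale, $\eta$ for the minimal signal, and $q$ for the local degree of the support (Definition~\ref{def:degree}). We prove the following.
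\begin{itemize}
\item[(i)] Suppose that the unknown covariance has bounded diagonal and dominates a multiple of $A\circ A$, for a known correlation matrix $A$. Then exact selection is possible in polynomial time, for every support. The sample size depends on the support only through its size and the smallest eigenvalues of $A$ on the support and on the support with one predictor added (Theorem~\ref{thm:general}).
\item[(ii)] Suppose that the images have a known amount of power at frequencies below $1/\ell$. For fixed $q$, and up to logarithmic factors, $(\sigma/\eta)^2\ell^{4q+2}+s(\ell^{2q}+\ell^d)$ observations suffice (Theorem~\ref{thm:image}). The remaining dependence among voxels is arbitrary.
\item[(iii)] For sufficiently smooth stationary images, every estimator needs order $(\sigma/\eta)^2\ell^{4q+2}$ observations (Theorem~\ref{thm:lower}). For squared exponential images, the Lasso with any loss and any subsequent thresholding fails on two adjacent voxels unless $n$ is exponential in $\ell^2$ or of order $p/\ell^d$ (Proposition~\ref{prop:lasso}).
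\end{itemize}
To our knowledge, this is the first polynomial-time selection method that attains the minimax exponent of $\ell$ for these designs.

The main idea is to threshold a matrix built from the coefficients, instead of the coefficients themselves. Under no eigenvalue condition at all, the Lasso has a slow prediction rate. We convert this rate into a rough location of most of the support, free those coordinates from the penalty, and repeat. The slow rate costs the square of an inverse eigenvalue. For smooth images, information theory already charges slightly more than that square, so nothing is lost in the exponent.

Section~\ref{sec:method} explains why the usual conditions fail and presents the method. Section~\ref{sec:theory} gives its statistical and computational guarantees. Section~\ref{sec:image} applies them to images and proves optimality. Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

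\section{Methodology}\label{sec:method}

We observe independent pairs $(x_i,y_i)$, $1\le i\le n$, with
\[
y_i=x_i^T\bs+\varepsilon_i,\qquad x_i\sim N(0,\Sigma),\qquad \Sigma\in\R^{p\times p},\quad p\ge3 .
\]
Let $X$ be the design matrix and $S$ the support of $\bs$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|b\|_\Sigma^2=b^T\Sigma b$, and $\circ$ for the Hadamard product. The positive constants $c,C$ may change from line to line. They are absolute, except in statements about images, where they may depend on the dimension $d$.

\subsection{The Irrepresentable Condition and Smooth Images}

Index the predictors by the grid $\{1,\dots,N\}^d$, with $N\ge4\ell^2$, and let
\begin{equation}\label{eq:se}
\Sigma_{ij}=\exp\{-\|i-j\|^2/(2\ell^2)\}.
\end{equation}
After the voxels are standardized, Models 7 and 8 of \citet{liu2021} have this covariance function, with $\ell^2\approx30$ and $60$.

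Let $\Delta^k$ be the vector with entries $(-1)^a\binom ka$, $0\le a\le k$, on consecutive voxels along the first axis. The spectral representation of \eqref{eq:se} gives
\[
\|\Delta^k\|_\Sigma^2\le(2k-1)!!\,\ell^{-2k}\le(k/\ell^2)^k .
\]
Hence, for $k\le\ell^2/e$, some set of $k+1$ voxels has an eigenvalue at most $e^{-k}$. In particular $\lmin(\Sigma)$ is exponentially small in $\ell^2$. Guarantees for iterative thresholding use a working sparsity $s'$ that exceeds $s$ times the sparse condition number at level $s'$ \citep{axiotis2021}. For $s\ge2$ this forces $s'$ to be exponentially large too. For the Lasso, the failure is not a weakness of the analysis.

\begin{prop}\label{prop:lasso}
Under \eqref{eq:se} with $\ell\ge C$, let $\bs$ equal $\eta$ and $-\eta$ on two adjacent voxels at the center of the grid, and zero elsewhere. Suppose that $n\le c\min\{e^{c\ell^2},p/\ell^d\}$. With probability at least $1-2e^{-cn}$, the following holds for every function $F$ and every $\lambda>0$: no minimizer of $F(Xb)+\lambda\|b\|_1$ has the correct signs on both voxels.
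\end{prop}

This covers every loss and every noise level, including zero. Thresholding the solution cannot repair it.

\subsection{The Proposed Method}

Fix a \emph{working correlation} $A$, a known positive definite $p\times p$ matrix with unit diagonal. It need not approximate $\Sigma$. Let $v_1,\dots,v_p$ be the columns of $V=A^{1/2}$, which are unit vectors, and set
\[
H(b)=V\diag(b)V=\sum_{j=1}^pb_jv_jv_j^T .
\]
Then $H(\bs)$ has rank at most $|S|$, and $\|H(b)\|_F^2=b^T(A\circ A)b$. For a set $U$ of predictors, let $z_j^U$, $j\in U$, be the columns of $V_UA_{UU}^{-1}$. They satisfy $v_i^Tz_j^U=I\{i=j\}$ for $i,j\in U$. Therefore
\begin{equation}\label{eq:dual}
\|V_UA_{UU}^{-1}\|^2=1/\lmin(A_{UU}),\qquad\text{and}\qquad H(\bs)z_j^U=\bs_jv_j\quad\text{if } S\subseteq U .
\end{equation}

We use the pseudo-Huber loss $L(a)=\sigma^2\{(1+a^2/\sigma^2)^{1/2}-1\}$. Given a batch of $m$ observations, a set $W$ of free coordinates and a number $u\geq\log p$, consider
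\begin{equation}\label{eq:fit}
\min_b\ \frac1m\sum_{i=1}^mL(y_i-x_i^Tb)+\lambda\|b_{W^c}\|_1,\qquad \lambda=4\sigma\sqrt{u/m}.
\end{equation}
A \emph{fit} is any $\tilde\beta$ whose objective value is within $\lambda^2$ of the minimum.

\medskip\noindent\textbf{Algorithm 1.} The input is $A$ and the numbers $\nu,s,\sigma,\eta,T$ of Assumption~\ref{as:main}. Put $u=\log(pT)$. Split the sample into $T$ batches of size $\lfloor n/(2T)\rfloor$ and a last batch holding the rest. Start from $W=\emptyset$.
\begin{enumerate}
\item For $t=1,\dots,T$, compute a fit $\tilde\beta$ on batch $t$. Let $\Pi$ project onto the $s$ eigenvectors of $H(\tilde\beta)$ with the largest absolute eigenvalues. Replace $W$ by $\{j:\|\Pi v_j\|^2\ge1/2\}$.
\item Compute a fit $\tilde\beta$ on the last batch. Put $\tilde H=H(\tilde\beta)$ and $\epsilon=C_0\sqrt\nu\,\lambda$, where $C_0$ is the absolute constant of Lemma~\ref{lem:fit}. Sort the predictors in decreasing order of
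\[
\tau_j=\{v_j^T(\tilde H^2+\epsilon^2I)^{-1}v_j\}^{-1/2}.
\]
\item Let $U$ be the longest initial segment of this order with $\lmin(A_{UU})>(2\epsilon/\eta)^2$. For $j\in U$ put $\check\beta_j=(z_j^U)^T\tilde Hv_j$ and $\hat\beta_j=\check\beta_jI\{|\check\beta_j|\ge\eta/2\}$. Put $\hat\beta_j=0$ for $j\notin U$.
\end{enumerate}

\begin{remark}
The loop follows multi-stage convex relaxation \citep{zhang2013,pan2021}. Those methods free the coordinates on which the current fit is large. Proposition~\ref{prop:lasso} shows that such entries cannot be trusted here, so we use the eigenvectors of $H(\tilde\beta)$ instead.
\end{remark}

\begin{remark}
The statistic in Step 1 is that of MUSIC \citep{schmidt1986}, and $\tau_j$ is a regularized form of the spectrum of \citet{capon1969}. \citet{duarte2013} used spectral estimators inside iterative thresholding, for separated frequencies and nearly isometric measurements. \citet{cai2016} used a low-rank Hankel lifting with isotropic Gaussian measurements. The use of a Hadamard factorization to locate a support is the idea behind error-correcting pairs in coding theory \citep{pellikaan1992}.
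\end{remark}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Connection with the Thresholded Parameter Space}

As in \citet{fan2013} and \citet{liu2021}, each coefficient is either zero or above a threshold.

\begin{assumption}\label{as:main}
\begin{itemize}
\item[(a)] The matrix $\Sigma$ is positive definite, $\Sigma_{jj}\le1$ for all $j$, and
\[
A\circ A\preceq\nu\Sigma,\qquad \|V(A\circ\Sigma^{-1})V\|\le\nu .
\]
\item[(b)] We have $1\le|S|\le s<p$, $\min_{j\in S}|\bs_j|\ge\eta$, and $\|\bs\|_1<2^T\eta$ for an integer $T$.
\item[(c)] The errors are identically distributed and independent of the predictors, and $\Pb(|\varepsilon_i|\le\sigma)\ge1/2$ for some $\sigma>0$.
\end{itemize}
\end{assumption}

Part (a) implies $\nu\ge1$. Both inequalities in it are lower bounds on $\Sigma$: by the Schur product theorem, they persist when a positive semidefinite matrix is added to $\Sigma$. If the first holds with some constant, both hold for a finite $\nu$. Part (b) makes $T$ logarithmic in the size of the signal. Part (c) allows skewed errors with no mean.

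The support enters through two numbers,
\[
\phi=\lmin(A_{SS}),\qquad \phi_+=\min_{j\notin S}\lmin(A_{S\cup\{j\},S\cup\{j\}}),\qquad 0<\phi_+\le\phi\le1 .
\]
If the robust spark of $V$ at level $c$ exceeds $s+1$, then $\phi_+\ge c^2$. No larger set of columns is involved, and the algorithm uses neither number.

\subsection{Statistical Guarantee}

The first lemma splits the error of a fit into two parts. One is noise, which is small in operator norm however many coordinates are free. The other is controlled by the signal that is still penalized.

\begin{lemma}[One fit]\label{lem:fit}
Let Assumption~\ref{as:main} hold. Fix $W$ and $u\ge\log p$, let $m\ge C(|W|+u)$, and put $R=\|\bs_{W^c}\|_1$. With probability at least $1-Ce^{-u}$, every fit satisfies $H(\tilde\beta)=H(\bs)+E_1+E_2$, where
\[
\|E_1\|\le C_0\sqrt\nu\,\lambda,\qquad \|E_2\|_F^2\le C\nu\,(\lambda R+R^2u/m).
\]
\end{lemma}

The next two lemmas are deterministic.

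\begin{lemma}[Locating the support]\label{lem:screen}
Let $\tilde H=H(\bs)+E_1+E_2$ be symmetric. Let $\Pi$ project onto its $s$ eigenvectors with the largest absolute eigenvalues, and let $W'=\{j:\|\Pi v_j\|^2\ge1/2\}$. Then $|W'|\le2s\|A\|$. If Assumption~\ref{as:main}(b) holds and $\|E_1\|\le\eta\sqrt\phi/6$, then
\[
\sum_{j\notin W'}(\bs_j)^2\le36\,\|E_2\|_F^2/\phi .
\]
\end{lemma}

\begin{lemma}[Resolving the support]\label{lem:rank}
Let Assumption~\ref{as:main}(b) hold, and let $\tilde H$ be symmetric with $\|\tilde H-H(\bs)\|\le\epsilon$ and $0<2\epsilon<\eta\sqrt{\phi\phi_+}$. Then the sorting in Step 2 and Step 3 give $\sgn(\hat\beta)=\sgn(\bs)$.
\end{lemma}

Together, Lemmas~\ref{lem:fit} and \ref{lem:screen} halve $R$ in every round. Once $R<\eta$, it must be zero, and Lemma~\ref{lem:rank} applies.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:main}, suppose that
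\begin{equation}\label{eq:n}
n\ge C\left[\frac{\sigma^2}{\eta^2}\Big(\frac{\nu}{\phi\phi_+}+\frac{T\nu^2}{\phi^2}\Big)\log(pT)+Ts\Big(\frac{\nu\log(pT)}{\phi}+\|A\|\Big)\right].
\end{equation}
Then Algorithm 1 returns $\sgn(\hat\beta)=\sgn(\bs)$ with probability at least $1-C/p$.
\end{theorem}

\begin{remark}
The choice $A=I$ gives $\nu=1/\lmin(\Sigma)$ and $\phi=\phi_+=1$. This is the familiar well-conditioned case. Other choices of $A$ trade the smallest eigenvalue of the whole design for eigenvalues of sets of size $|S|+1$.
\end{remark}

\begin{remark}
On the event of the theorem, an unpenalized refit on the selected set equals the oracle estimator that knows $S$. By Step 2 of the proof of Lemma~\ref{lem:fit}, its squared $\Sigma$-norm error is at most $C\sigma^2(s+\log p)/n$ with probability at least $1-C/p$.
\end{remark}

\subsection{Computational Guarantee}

We count operations in exact real arithmetic, with square roots and symmetric eigendecompositions as primitives.

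\begin{prop}\label{prop:time}
Under Assumption~\ref{as:main} and \eqref{eq:n}, Algorithm 1 almost surely needs $O(T+\log p)$ eigendecompositions of order at most $p$, and
\[
T\cdot\mathrm{poly}(n,p)\cdot\log\big(2+\|y\|_\infty/\sigma+\max_{i,j}|x_{ij}|\big)
\]
further operations. The polynomial does not depend on $s$, $A$ or $\Sigma$.
\end{prop}

\section{Application to Scalar-on-Image Analysis}\label{sec:image}

Let the predictors be indexed by any set of $p$ voxels in $\Z^d$. With $\sinc x=(\sin x)/x$, define the low-pass correlation matrix
\[
K_\omega(i,j)=\prod_{a=1}^d\sinc\{\omega(i_a-j_a)\}.
\]
Equivalently, $b^TK_\omega b$ is the average over $[-\omega,\omega]^d$ of $|\widehat b|^2$, where $\widehat b(\theta)=\sum_jb_je^{\mathrm i\theta\cdot j}$. A nonzero trigonometric polynomial cannot vanish on a cube, so $K_\omega$ is positive definite.

\begin{assumption}\label{as:image}
For known $\ell\ge1$ and $\gamma\in(0,1]$, we have $\Sigma\succeq\gamma K_{1/\ell}$ and $\Sigma_{jj}\le1$ for all $j$.
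\end{assumption}

Suppose that $\Sigma_{ij}=k((i-j)/\ell)$, where $k$ is a correlation function with spectral density $f$. Then the assumption holds with $\gamma=2^d\inf_{[-1,1]^d}f$. This covers squared exponential, exponential and Mat\'ern images. After rescaling, it also covers the sum of such an image and any independent Gaussian vector with bounded variances. That vector may be rough, nonstationary, or strongly correlated across distant regions. Nothing is assumed about high frequencies, so $\lmin(\Sigma)$ may be arbitrarily small.

We take $A=K_{1/(2\ell)}$ from now on.

\begin{lemma}\label{lem:nu}
Under Assumption~\ref{as:image}, Assumption~\ref{as:main}(a) holds with $\nu=2^d/\gamma$. Moreover, $\|A\|\le(2\pi\ell)^d$.
\end{lemma}

Theorem~\ref{thm:general} now applies to every support. To make it explicit, fix an integer $q\ge0$ and the window radius $\rho=C_1(q+1)\ell\log(e\ell)$, where $C_1$ is a large constant depending only on $d$. Distances between voxels are measured in the maximum norm.

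\begin{definition}\label{def:degree}
A voxel $t$ is \emph{$r$-isolated} from a set $U$ if the points of $U\setminus\{t\}$ within distance $\rho$ of $t$ can be covered by at most $r$ hyperplanes of the form $\{x:x_a=\text{const}\}$, none of which contains $t$. The support $S$ has \emph{local degree $q$} if every voxel in $S$ is $q$-isolated from $S$, and every other voxel is $(q+1)$-isolated from $S$.
\end{definition}

There are two basic examples. A support with at most $q+1$ points in each window of radius $\rho$ has local degree $q$; its points may be adjacent. A support contained in cubes of $D^d$ voxels, at mutual distances above $2\rho$, has local degree $q=d(D-1)$, whatever its shape inside the cubes. Thus the degree of a solid region grows with its diameter and not with its volume.

\begin{lemma}\label{lem:eig}
Let $r\le q+1$. If every point of $U$ is $r$-isolated from $U$, then
\[
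\lmin(A_{UU})\ge2^{-r-4d-3}(8\pi ed\,\ell)^{-2r}.
\]
\end{lemma}

Bounds of this type are known for Fourier matrices with clustered nodes; see \citet{demanet2015} in one dimension and \citet{li2025} for the role of hyperplanes. We give a direct proof.

\begin{theorem}\label{thm:image}
Let Assumptions~\ref{as:main}(b), \ref{as:main}(c) and \ref{as:image} hold, and let $S$ have local degree $q$. If
\[
n\ge\frac{C^{q+1}}{\gamma^2}\left[\frac{\sigma^2}{\eta^2}\big(\ell^{4q+2}+T\ell^{4q}\big)\log(pT)+Ts\big\{\ell^{2q}\log(pT)+\ell^d\big\}\right],
\]
then Algorithm 1, with $A=K_{1/(2\ell)}$ and $\nu=2^d/\gamma$, returns $\sgn(\hat\beta)=\sgn(\bs)$ with probability at least $1-C/p$. The constant $C$ depends only on $d$.
\end{theorem}

The algorithm does not use $q$. For the signal in Proposition~\ref{prop:lasso} we have $q=1$ and $T=2$. If $\sigma\le\eta$, order $\ell^6\log p+\ell^d$ observations suffice.

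The next theorem shows that the exponent $4q+2$ cannot be improved. It uses the finite differences that give the lower bounds in super-resolution \citep{donoho1992,morgenshtern2016}.

\begin{theorem}\label{thm:lower}
Let $\varepsilon_i\sim N(0,\sigma^2)$ and $\Sigma_{ij}=k((i-j)/\ell)$, where the spectral distribution $\mu$ of the correlation function $k$ has $\mu_q=\int\theta_1^{4q+2}\,d\mu<\infty$. Suppose that the image contains $M=\lfloor s/(q+1)\rfloor\ge1$ segments of $2q+2$ consecutive voxels, parallel to the first axis and at mutual distances above $2\rho$. Consider any estimator, which may depend on $\Sigma$. Suppose that it recovers $S$ with probability at least $3/4$ whenever $|S|\le s$, $S$ has local degree $q$, and $\eta\le|\bs_j|\le4^q\eta$ on $S$. Then
\[
n\ge\frac{\sigma^2}{2\mu_q\eta^2}\,\ell^{4q+2}\log(4M).
\]
\end{theorem}

\begin{remark}
For $\Sigma=K_{1/\ell}$ we have $\mu_q\le1$, and for \eqref{eq:se} we have $\mu_q=(4q+1)!!$. Fix $d$, $q$, and a kernel whose spectral density is bounded below on $[-1,1]^d$ and has $\mu_q<\infty$. On the class in Theorem~\ref{thm:lower} one can take $T$ of order $\log(2s)$. The two theorems then agree up to logarithmic factors whenever
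\[
\sigma^2/\eta^2\ge Ts\,(\ell^{-2q-2}+\ell^{d-4q-2}).
\]
If also $T\le\ell^2$ and $s\ge p^{a}$ for a fixed $a>0$, they agree up to a constant, and the minimax sample size is of order $(\sigma/\eta)^2\ell^{4q+2}\log p$. In this regime, polynomial time, ignorance of the covariance and heavy tails together cost only a constant factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Gaussian images with enough low-frequency power, exact variable selection is possible in polynomial time without the irrepresentable condition and without a lower bound on the eigenvalues of the covariance. The price of smoothness is $\ell^{4q+2}$ rather than an exponential in $\ell^2$. No method can pay less over supports of local degree $q$, which also shows how costly voxel-level selection is for large regions.

Several limitations remain. The proof uses Gaussian predictors that are independent of the errors, and the method needs bounds on the noise scale, the sparsity and the signal. We do not claim that the terms proportional to $s$ in Theorem~\ref{thm:image} are optimal, nor that the exponent is optimal for each individual support. We have not analyzed rounding errors, and we report no numerical experiments.

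\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:fit}}

Put $\psi=L'$, so that $|\psi|\le\sigma$. Define
\[
D(r,t)=L(r-t)-L(r)+\psi(r)t\ge0,\qquad \Phi(t)=\min\{t^2,\sigma|t|\}.
\]
For each $\kappa>0$ there is $c_\kappa>0$ such that
\begin{equation}\label{eq:breg}
D(r,t)\ge c_\kappa\Phi(t)\qquad\text{whenever }|r|\le\kappa\sigma .
\end{equation}
For $|t|\le\sigma$ this follows from $L''(a)=(1+a^2/\sigma^2)^{-3/2}$. It extends to $|t|>\sigma$ because $D(r,\cdot)$ is convex and vanishes at zero.

For $x\sim N(0,\Sigma)$, write $x=\Sigma_{\cdot W}\Sigma_{WW}^{-1}x_W+x^\perp$. The vector $x^\perp$ is independent of $x_W$, vanishes on $W$, and has coordinates of variance at most one.

\emph{Step 1: a small-ball event} \citep[in the manner of][]{mendelson2015}. Let
\[
\mathcal K=\{h:\|h\|_\Sigma=1,\ \|h_{W^c}\|_1\le c_0\sqrt{m/u}\}.
\]
Choose absolute constants $0<c_2<1<C_2$ and a Lipschitz function $\chi:\R\to[0,1]$ that vanishes outside $\{c_2\le|t|\le C_2\}$ and has $\E\chi(Z)\ge0.98$ for $Z\sim N(0,1)$. Since $\|\Sigma_{WW}^{-1/2}(\Sigma h)_W\|\le\|h\|_\Sigma$, the decomposition of $x$ gives
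\[
\E\sup_{h\in\mathcal K}|x^Th|\le\sqrt{|W|}+c_0\sqrt{m/u}\,\sqrt{2\log(2p)} .
\]
By symmetrization and the contraction principle \citep[Theorem 4.12]{ledoux1991},
\[
\E\sup_{h\in\mathcal K}\Big|\frac1m\sum_i\chi(x_i^Th)-\E\chi(Z)\Big|\le C\big(\sqrt{|W|/m}+c_0\big)\le0.015,
\]
if $c_0$ is a small absolute constant and $m\ge C|W|$. Now apply the bounded differences inequality to this supremum, and Hoeffding's inequality to the errors. With probability at least $1-2e^{-cm}\ge1-2e^{-u}$:
\begin{itemize}
\item[(E1)] for every $h\in\mathcal K$, at least $0.95m$ indices satisfy $c_2\le|x_i^Th|\le C_2$;
\item[(E2)] at least $0.4m$ indices satisfy $|\varepsilon_i|\le\sigma$.
\end{itemize}

\emph{Step 2: the noise on $W$.} Let $\zeta$ minimize $\sum_iL(\varepsilon_i-x_i^Tb)$ over vectors $b$ supported on $W$. It exists and is unique almost surely, because $X_W$ has full column rank. Put $g_0=m^{-1}\sum_i\psi(\varepsilon_i)x_i$. Given the errors, $\Sigma_{WW}^{-1/2}(g_0)_W$ is centered Gaussian with covariance at most $(\sigma^2/m)I$. So its norm is at most $C\sigma\sqrt{(|W|+u)/m}$ with probability at least $1-e^{-u}$. Comparing $\zeta$ with zero and using (E1), (E2) and \eqref{eq:breg}, we get
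\[
c\,\Phi(\|\zeta\|_\Sigma)\le\frac1m\sum_iD(\varepsilon_i,x_i^T\zeta)\le g_0^T\zeta\le C\sigma\sqrt{(|W|+u)/m}\;\|\zeta\|_\Sigma .
\]
Since $m\ge C(|W|+u)$, it follows that
\begin{equation}\label{eq:zeta}
\|\zeta\|_\Sigma\le C\sigma\sqrt{(|W|+u)/m}\le\sigma .
\end{equation}

We claim that $\|H(\zeta)\|\le C\sqrt\nu\,\lambda$, outside a further event of probability $3e^{-u}$. If $|W|\le Cu$, this follows from \eqref{eq:zeta} and $\|H(\zeta)\|\le\|H(\zeta)\|_F\le\sqrt\nu\|\zeta\|_\Sigma$.

Suppose that $|W|>Cu$. The vectors $\Sigma_{WW}^{-1/2}x_{i,W}$ are standard Gaussian and independent of the errors. Rotating all of them rotates $\Sigma_{WW}^{1/2}\zeta_W$, so the law of this vector is rotation invariant. We may therefore write $\zeta=\|\zeta\|_\Sigma\,\xi/\|\xi\|_\Sigma$. Here $\xi\sim N(0,\Gamma)$, and $\Gamma$ is $\Sigma_{WW}^{-1}$ padded with zeros. Since $\Gamma\preceq\Sigma^{-1}$, the Schur product theorem gives
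\[
\E H(\xi)^2=V(A\circ\Gamma)V\preceq V(A\circ\Sigma^{-1})V\preceq\nu I .
\]
A Gaussian series $Y$ of symmetric $p\times p$ matrices with $\E Y^2\preceq\nu I$ satisfies $\Pb(\|Y\|\ge t)\le2pe^{-t^2/(2\nu)}$ \citep[Theorem 4.1]{tropp2012}. Hence $\|H(\xi)\|\le2\sqrt{\nu u}$ with probability at least $1-2e^{-u}$. Also $\|\xi\|_\Sigma^2$ is chi-squared with $|W|$ degrees of freedom, so it exceeds $|W|/4$ with probability at least $1-e^{-u}$. Together with \eqref{eq:zeta}, these bounds prove the claim.

\emph{Step 3: the gradient at $\bs+\zeta$.} The residuals $r_i=\varepsilon_i-x_i^T\zeta$ depend only on $X_W$ and the errors. Let $g=m^{-1}\sum_i\psi(r_i)x_i$. Optimality of $\zeta$ gives $g_W=0$, and therefore $g=m^{-1}\sum_i\psi(r_i)x_i^\perp$. Given $X_W$ and the errors, each coordinate of $g$ is centered Gaussian with variance at most $\sigma^2/m$. Thus $\|g\|_\infty\le\lambda/2$ with probability at least $1-2pe^{-2u}\ge1-2e^{-u}$. By (E1), (E2) and \eqref{eq:zeta}, at least $0.35m$ indices satisfy $|r_i|\le(1+C_2)\sigma$.

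\emph{Step 4: the remainder.} Let $h=\tilde\beta-\bs-\zeta$ and $R'=R+\lambda/2$. Comparing $\tilde\beta$ with $\bs+\zeta$ in \eqref{eq:fit} gives
\[
\frac1m\sum_iD(r_i,x_i^Th)-g^Th+\lambda\|(\bs+h)_{W^c}\|_1\le\lambda R+\lambda^2 .
\]
Since $g^Th\le(\lambda/2)\|h_{W^c}\|_1$, this implies
\[
\frac1m\sum_iD(r_i,x_i^Th)+\frac\lambda2\|h_{W^c}\|_1\le2\lambda R' .
\]
In particular $\|h_{W^c}\|_1\le4R'$. So either $\|h\|_\Sigma\le(4/c_0)R'\sqrt{u/m}$, or $h/\|h\|_\Sigma\in\mathcal K$. In the second case, at least $0.3m$ indices have both $|r_i|\le(1+C_2)\sigma$ and $|x_i^Th|\ge c_2\|h\|_\Sigma$. Then \eqref{eq:breg} gives $c\,\Phi(\|h\|_\Sigma)\le2\lambda R'$. Because $\lambda/\sigma=4\sqrt{u/m}$ and $u\le m$, both cases yield
\[
\|h\|_\Sigma^2\le C(\lambda R'+R'^2u/m)\le C\lambda^2+C(\lambda R+R^2u/m).
\]
Write $h=h_1+h_2$, where $h_1$ and $h_2$ are multiples of $h$ whose squared $\Sigma$-norms are bounded by the two terms on the right. Take $E_1=H(\zeta+h_1)$ and $E_2=H(h_2)$. The lemma follows from $\|H(b)\|_F^2\le\nu\|b\|_\Sigma^2$. \qed

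\subsection{Proof of Lemma \ref{lem:screen}}

The size bound follows from $\sum_j\|\Pi v_j\|^2=\operatorname{tr}(\Pi A)\le s\|A\|$.

Let $\Pi^\perp=I-\Pi$, and write $\mathsf s_i(\cdot)$ for the $i$th largest singular value. Since $H(\bs)$ has rank at most $s$, Weyl's inequalities give
\[
\mathsf s_i(\Pi^\perp\tilde H)=\mathsf s_{s+i}(\tilde H)\le\|E_1\|+\mathsf s_i(E_2),\qquad 1\le i\le p-s .
\]
Clip the singular values of $\Pi^\perp\tilde H$ at $\|E_1\|$. This writes it as a matrix of operator norm at most $\|E_1\|$ plus a matrix of Frobenius norm at most $\|E_2\|_F$. Subtracting $\Pi^\perp(E_1+E_2)$, we obtain
\[
\Pi^\perp H(\bs)=F_1+F_2,\qquad\|F_1\|\le2\|E_1\|,\quad\|F_2\|_F\le2\|E_2\|_F .
\]
Let $j\in S\setminus W'$, so that $\|\Pi^\perp v_j\|>1/\sqrt2$. By \eqref{eq:dual},
\[
|\bs_j|/\sqrt2\le\|\Pi^\perp H(\bs)z_j^S\|\le2\|E_1\|/\sqrt\phi+\|F_2z_j^S\|\le|\bs_j|/3+\|F_2z_j^S\| .
\]
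Hence $|\bs_j|\le3\|F_2z_j^S\|$. Finally,
\[
\sum_{j\in S}\|F_2z_j^S\|^2=\|F_2V_SA_{SS}^{-1}\|_F^2\le4\|E_2\|_F^2/\phi. \qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:rank}}

By the Cauchy--Schwarz inequality,
\[
\tau_j^2=\min\{\|\tilde Hz\|^2+\epsilon^2\|z\|^2:\ z^Tv_j=1\}.
\]
For $j\notin S$, take $z=z_j^{S\cup\{j\}}$. By \eqref{eq:dual}, $H(\bs)z=0$ and $\|z\|^2\le1/\phi_+$. Thus $\tau_j\le\epsilon\sqrt{2/\phi_+}$.

For $j\in S$, let $z$ attain the minimum. By \eqref{eq:dual}, $z^TH(\bs)z_j^S=\bs_j$, so
\[
\eta\le\|H(\bs)z\|/\sqrt\phi\le(\|\tilde Hz\|+\epsilon\|z\|)/\sqrt\phi\le\tau_j\sqrt{2/\phi}.
\]
Since $2\epsilon<\eta\sqrt{\phi\phi_+}$, every active score exceeds every inactive one. So $S$ is an initial segment of the order. It is admissible in Step 3, because $\phi\ge\phi\phi_+>(2\epsilon/\eta)^2$. Hence $S\subseteq U$. For $j\in U$, \eqref{eq:dual} now gives $(z_j^U)^TH(\bs)v_j=\bs_j$, and so
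\[
|\check\beta_j-\bs_j|\le\epsilon\,\lmin(A_{UU})^{-1/2}<\eta/2 .
\]
Thresholding at $\eta/2$ recovers every sign. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Let $W_t$ be the free set after round $t$, with $W_0=\emptyset$, and put $R_t=\|\bs_{W_t^c}\|_1$. Lemma~\ref{lem:screen} gives $|W_t|\le2s\|A\|$ in every case. Each $W_t$ is independent of the later batches. By \eqref{eq:n}, $\nu\ge1$ and $\phi\le1$, every batch has size at least $C(2s\|A\|+u)$. So the conclusion of Lemma~\ref{lem:fit} holds in all $T+1$ fits with probability at least $1-C(T+1)e^{-u}\ge1-2C/p$. We work on this event.

In the first $T$ rounds, the batch size $m$ satisfies
\begin{equation}\label{eq:m}
m\ge C\sigma^2\nu^2u/(\eta\phi)^2\qquad\text{and}\qquad m\ge C\nu su/\phi,
\end{equation}
with $C$ as large as we wish. The first inequality gives $C_0\sqrt\nu\lambda\le\eta\sqrt\phi/6$. Lemmas~\ref{lem:fit} and \ref{lem:screen} therefore yield
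\[
a_t^2:=\|\bs_{W_t^c}\|^2\le C'(\nu/\phi)\,(\lambda R_{t-1}+R_{t-1}^2u/m)
\]
for an absolute constant $C'$. The vector $\bs$ has at most $s$ nonzero entries, each of size at least $\eta$. Hence
\[
R_t\le\min\{a_t^2/\eta,\ \sqrt s\,a_t\}.
\]
If $\lambda R_{t-1}\ge R_{t-1}^2u/m$, the first bound gives $R_t\le\{2C'\nu\lambda/(\phi\eta)\}R_{t-1}$. Otherwise the second gives $R_t\le\{2C'\nu su/(\phi m)\}^{1/2}R_{t-1}$. By \eqref{eq:m}, $R_t\le R_{t-1}/2$ in both cases. Thus $R_T\le2^{-T}\|\bs\|_1<\eta$, which forces $R_T=0$.

In the last fit we therefore have $E_2=0$ and $\|\tilde H-H(\bs)\|\le\epsilon$. This batch has at least $n/2$ observations, so \eqref{eq:n} gives $2\epsilon<\eta\sqrt{\phi\phi_+}$. Lemma~\ref{lem:rank} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:time}}

Outside the fits, the algorithm needs $A^{1/2}$, one eigendecomposition per batch, and matrix arithmetic. The set $U$ is found by bisection, because $\lmin(A_{UU})$ decreases as $U$ grows.

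In \eqref{eq:fit}, change the free variables so that $X_W$ has orthonormal columns. Put $\Lambda=2+\|y\|_\infty/\sigma+\max_{i,j}|x_{ij}|$. The objective at zero is at most $\sigma\|y\|_\infty$, and $L(a)\ge\sigma|a|-\sigma^2$. So a minimizer satisfies
\[
\|b_{W^c}\|_1\le\sigma\|y\|_\infty/\lambda,\qquad m^{-1}\|y-Xb\|_1\le\|y\|_\infty+\sigma .
\]
In the new variables it lies in a ball of radius $\sigma\,\mathrm{poly}(n,p,\Lambda)$. The objective is convex with Lipschitz constant $\sigma\,\mathrm{poly}(n,p,\Lambda)$, and the required accuracy is $\lambda^2\ge\sigma^2/n$. The ellipsoid method \citep[Theorem 2.4]{bubeck2015} reaches it with $O(p^2\log(np\Lambda))$ subgradient evaluations. \qed

\subsection{Proof of Lemma \ref{lem:nu}}

Put $\omega=1/(2\ell)$, $Q=[-\omega,\omega]^d$ and $K=K_{1/\ell}$. Write $\avg_Q$ for the average over $Q$. Parseval's identity gives $b^TAb\le(\pi/\omega)^d\|b\|^2$, which is the bound on $\|A\|$.

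The spectral density of $A\circ A$ is the convolution of two uniform densities on $Q$. It is supported on $2Q$ and bounded by $|Q|^{-1}=2^d|2Q|^{-1}$. Thus $A\circ A\preceq2^dK\preceq(2^d/\gamma)\Sigma$.

Since $\Sigma^{-1}\preceq K^{-1}/\gamma$, it remains to show that $V(A\circ K^{-1})V\preceq2^dI$. Let $h_1,\dots,h_p$ be a basis of $\R^p$ that is orthonormal for the inner product given by $K$. Then $\sum_kh_kh_k^T=K^{-1}$, so $\sum_kH(h_k)^2=V(A\circ K^{-1})V$. Also, the functions $\widehat h_k$ are orthonormal for $\avg_{2Q}$.

Fix a unit vector $z$, and let $F=\widehat b$ with $b=V^{-1}z$. Then $\avg_Q|F|^2=1$ and $v_j^Tz=\avg_{\theta'\in Q}F(\theta')e^{-\mathrm i\theta'\cdot j}$. Consequently,
\[
\|H(h)z\|^2=\avg_{\theta\in Q}\Big|\sum_jh_j(v_j^Tz)e^{\mathrm i\theta\cdot j}\Big|^2=\avg_{\theta\in Q}\big|\avg_{\theta'\in Q}\widehat h(\theta-\theta')F(\theta')\big|^2 .
\]
For fixed $\theta\in Q$, the inner average equals $\avg_{2Q}(\widehat h\,G_\theta)$, where $G_\theta(\xi)=2^dF(\theta-\xi)I\{\theta-\xi\in Q\}$. We have $\avg_{2Q}|G_\theta|^2=2^d$. Bessel's inequality gives $\sum_k\|H(h_k)z\|^2\le2^d$. \qed

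\subsection{Proof of Lemma \ref{lem:eig}}

Keep $\omega$ and $Q$ as above. Put $B=4\pi ed/\omega=8\pi ed\,\ell$ and $J=(8\pi/\omega)^d$. Let $k$ be the least integer with $2^k\ge2B^{q+1}J$. We choose $C_1$ so that $\rho\ge16k/\omega$. Define
\[
\chi(x)=\prod_{a=1}^d\sinc^2(\omega x_a/8)\,\sinc^k\{\omega x_a/(4k)\},\qquad x\in\R^d .
\]
This function has its spectrum in $Q/2$, and $|\chi|\le\chi(0)=1$. The product of the $\sinc^2$ factors has integral $J$. By Poisson summation, its sum over any translate of $\Z^d$ is also $J$. The product of the other factors is at most $2^{-k}$ in absolute value when $\|x\|_\infty>\rho/2$. Hence $\|\chi\|_{L^1}\le J$, and for every $x\in\R^d$,
\begin{equation}\label{eq:tail}
\sum_{t\in\Z^d:\ \|x-t\|_\infty>\rho/2}|\chi(x-t)|\le2^{-k}J\le\tfrac12B^{-r}.
\end{equation}

Fix $t\in U$ and at most $r$ distinct hyperplanes that isolate it. We may assume that each has the form $\{x_a=t_a+n_0\}$ for a nonzero integer $n_0$. To such a hyperplane attach the factor
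\[
\frac{e^{\mathrm i\alpha(x_a-t_a)}-e^{\mathrm i\alpha n_0}}{1-e^{\mathrm i\alpha n_0}},\qquad\alpha=\min\{\omega/(2r),\ \pi/|n_0|\}.
\]
It equals one at $t$ and vanishes on the hyperplane. Its modulus is at most $\pi/(\alpha|n_0|)=\max\{1,2\pi r/(\omega|n_0|)\}$. At most $2d$ hyperplanes share a value of $|n_0|$, so the $l$th smallest value is at least $l/(2d)$. The product of the factors is therefore bounded by
\[
\prod_{l=1}^r\frac{4\pi dr}{\omega l}\le B^r .
\]
Let $g_t(x)$ be this product times $\chi(x-t)$. Its spectrum lies in $Q$, and $|g_t(x)|\le B^r|\chi(x-t)|$. Also $g_t(t)=1$, and $g_t$ vanishes at the other points of $U$ within distance $\rho$ of $t$.

By \eqref{eq:tail}, the matrix $(g_t(t'))_{t',t\in U}$ differs from the identity by a matrix whose absolute row and column sums are at most $1/2$. Its inverse thus has norm at most $2$. So for any unit vector $b\in\R^U$ there is $f=\sum_tw_tg_t$ with $\|w\|\le2$ and $f(t)=b_t$ on $U$.

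The points of $U$ within distance $\rho/2$ of a given $x$ are within distance $\rho$ of each other. For each of them, some polynomial of degree at most $r$ vanishes at all the others and not at that point. These polynomials are linearly independent, so there are at most $\binom{r+d}{d}\le2^{r+d}$ such points. With \eqref{eq:tail}, this gives $\sum_t|g_t(x)|\le2^{r+d+1}B^r$. By the Cauchy--Schwarz inequality,
\[
\|f\|_{L^2}^2\le\int\Big(\sum_t|w_t|^2|g_t|\Big)\Big(\sum_t|g_t|\Big)\le2^{r+d+3}B^{2r}J .
\]
Write $f(x)=\avg_{\theta\in Q}F(\theta)e^{\mathrm i\theta\cdot x}$. Plancherel's theorem gives
\[
\avg_Q|F|^2=(\omega/\pi)^d\|f\|_{L^2}^2\le2^{r+4d+3}B^{2r}.
\]
Finally, $1=\sum_tb_tf(t)=\avg_Q(F\,\widehat b)\le(\avg_Q|F|^2)^{1/2}(b^TA_{UU}b)^{1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:image}}

Lemma~\ref{lem:eig} with $r=q$ gives $1/\phi\le C^{q+1}\ell^{2q}$. For $j\notin S$, every point of $S\cup\{j\}$ is $(q+1)$-isolated from this set. For $j$ this holds by definition. For $t\in S$, add one hyperplane that contains $j$ and not $t$. Hence $1/\phi_+\le C^{q+1}\ell^{2q+2}$. Substitute these bounds and those of Lemma~\ref{lem:nu} into \eqref{eq:n}. \qed

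\subsection{Proof of Theorem \ref{thm:lower}}

Let $h_i$ be the vector $\eta\Delta^{2q+1}$ placed on the $i$th segment. Its nonzero entries lie between $\eta$ and $4^q\eta$ in absolute value, and
\[
\|h_i\|_\Sigma^2=\eta^2\int|2\sin\{\theta_1/(2\ell)\}|^{4q+2}\,d\mu\le\eta^2\mu_q\ell^{-4q-2}.
\]
Let $\beta^0$ agree with $h_i$ on the first $q+1$ voxels of segment $i$, for every $i$, and vanish elsewhere. Put $\beta^i=\beta^0-h_i$ for $1\le i\le M$. This moves the active voxels of segment $i$ to its last $q+1$ positions. The $M+1$ vectors have distinct supports of size at most $s$, with at most $q+1$ points in any window. So they all belong to the class.

Let $P_i$ be the law of the data under $\beta^i$, and let $\mathcal E_i$ be the event that the estimator returns the support of $\beta^i$. These events are disjoint and $P_0(\mathcal E_0)\ge3/4$. Hence some $i\ge1$ has $P_0(\mathcal E_i)\le1/(4M)$, while $P_i(\mathcal E_i)\ge3/4$. By the data processing inequality,
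\[
\frac{n\|h_i\|_\Sigma^2}{2\sigma^2}=\mathrm{KL}(P_i\,\|\,P_0)\ge\frac34\log(4M)-\log2\ge\frac14\log(4M).\qquad\qed
\]

\subsection{Proof of Proposition \ref{prop:lasso}}

Let $b_0=\bs/\eta$, and label as the first axis the one through the two active voxels. It suffices to find $b$ with $Xb=Xb_0$ and $\|b\|_1\le1$. Indeed, if $\tilde\beta$ has the correct signs on $S$, then for small $t>0$ the vector $\tilde\beta-t(b_0-b)$ has the same fitted values, and its $\ell_1$ norm is at most $\|\tilde\beta\|_1-2t+t$.

Fix an even Schwartz function $\varphi_0$ whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. For a constant $\kappa\ge1$ and $t\in\Z$, put
\[
\varphi_1(t)=\kappa^{-1}\varphi_0(t/\kappa)e^{-t^2/(2\ell^2)},\qquad\varphi(t)=\varphi_1(t)I\{|t|\le\ell^2\}.
\]
Let $b_1$ be the convolution of $b_0$ with $\varphi$ along the first axis. It is supported in the grid. Its $\ell_1$ norm is the total variation of $\varphi$, which is at most $C/\kappa$. Fix $\kappa$ so that $\|b_1\|_1\le1/2$.

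Let $Z\sim N(0,1)$. By Poisson summation, $0\le1-\widehat\varphi_1(\theta)\le\Pb(|\theta+Z/\ell|>1/\kappa)$. The spectral distribution of \eqref{eq:se} along an axis is $N(0,\ell^{-2})$. Integrating $|1-\widehat\varphi_1|^2$ against it gives at most
\[
\Pb(\sqrt2|Z|>\ell/\kappa)\le2e^{-\ell^2/(4\kappa^2)}.
\]
Also $\|\varphi-\varphi_1\|_1\le Ce^{-\ell^2/2}$. Thus $\|b_0-b_1\|_\Sigma\le Ce^{-c'\ell^2}$ for an absolute $c'>0$.

Since $n\le cp/\ell^d$, we can choose a set $G$ of $4n$ voxels on a sublattice of spacing $C\ell$. Diagonal dominance gives $\Sigma_{GG}\succeq I/2$. By standard bounds for Gaussian matrices \citep[Theorem II.13]{davidson2001}, with probability at least $1-2e^{-cn}$ the $n$th singular value of $X_G$ is at least $\sqrt n/3$ and $\|X(b_0-b_1)\|\le2\sqrt n\|b_0-b_1\|_\Sigma$. On this event, some $b_2$ supported on $G$ satisfies $Xb_2=X(b_0-b_1)$ and
\[
\|b_2\|_1\le2\sqrt n\,\|b_2\|\le12\sqrt n\,\|b_0-b_1\|_\Sigma\le1/2,
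\]
because $n\le ce^{c\ell^2}$. Take $b=b_1+b_2$. \qed

\end{document}
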